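\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\title{The Sample Compression Conjecture Fails\\ for Real-Valued Predictors at Every Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\Comp}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rad}{\widehat{\mathcal{R}}}
\newcommand{\sens}{\widehat{\mathcal{D}}}
\DeclareMathOperator*{\E}{\mathbb{E}}
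\DeclareMathOperator{\fat}{fat}

\begin{document}

\maketitle

\begin{abstract}
A predictor that can be closely approximated from a few training examples generalises well. The sample compression conjecture asserts the converse for binary classes: a number of examples linear in the dimension of the class should always suffice. In this paper we show that its scale-sensitive form, for real-valued predictors and uniform approximation, is false.
1) For every accuracy $\epsilon<1/2$ and every scale $\gamma>0$, however small, there is an $\alpha>0$ such that some classes of fat-shattering dimension at most $d$ at scale $\gamma$ need more than $d^{1+\alpha}$ retained examples, for all large $d$.
2) The bound holds for all compression schemes. The reconstruction may be improper and unstable, and may use any fixed amount of side information.
3) The same polynomial gap separates compression from the sample size at which the Rademacher complexity becomes small, even for norm-bounded linear predictors.
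Thus a uniformly accurate description of a predictor can need polynomially more examples than generalisation does. The binary conjecture is not decided here.
\end{abstract}

\section{Introduction}

A common explanation of generalisation is that a complex predictor can be replaced by one with a short description, with little change in its predictions. This idea underlies compression bounds for neural networks \cite{Arora}. Turner and Kab\'an \cite{TK} developed it for arbitrary classes of real-valued predictors, through the \emph{sensitivity} of a predictor to an approximation operator, and suggested that approximability and generalisation are linked in a way that does not depend on the model. Their bounds lead from approximability to generalisation. To know how complete this explanation is, one needs the reverse direction. If a class generalises from $n$ examples, do its members have accurate descriptions of size about $n$?

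Descriptions made of bits alone are insufficient even for thresholds on the line, so descriptions must be allowed to refer to the data. This leads to the sample compression schemes of Littlestone and Warmuth \cite{LW}, in which a description consists of a few training examples and a few bits. Floyd and Warmuth \cite{FW,Warmuth} conjectured that every binary class of VC dimension $d$ has such a scheme of size $O(d)$. Moran and Yehudayoff \cite{MY} obtained size $2^{O(d)}$, and Cai et al.\ \cite{Cai} recently obtained $O(d^2\log^2 d)$.

For real-valued predictors, generalisation is governed by the fat-shattering dimension $\fat_\gamma$ \cite{ABCH,MV}, and one asks that every label in the sample be reconstructed to within $\epsilon$ \cite{HKS}. The conjecture then takes the following form.
\begin{quote}
\emph{Is there a constant $c>0$ such that every class $\Hil\subseteq[0,1]^\X$ can be compressed to uniform accuracy $\epsilon$ with size linear in $\fat_{c\epsilon}(\Hil)$, up to logarithmic factors and a factor depending on $\epsilon$?}
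\end{quote}
The freedom to choose $c$ matters. Scale-sensitive theorems usually lose a constant factor in the scale, so a counterexample has to work for every $c$. We give such a counterexample.

\subsection{Contributions}

\begin{itemize}
\item Our main result, Theorem \ref{main}, gives classes that cannot be compressed to $k$ examples, although their fat-shattering dimension at a prescribed scale is at most $k^{1-\alpha}$. The answer to the question above is therefore negative, even if $c\epsilon$ is replaced by an arbitrary positive function of $\epsilon$ (Corollary \ref{cor:conj}).

\item Section \ref{sec:class} constructs the classes from tournaments. Section \ref{sec:lower} shows that they defeat every scheme, already on samples whose labels are all $0$ or $1$ (Proposition \ref{prop:lower}).

\item Section \ref{sec:fat} bounds their dimension. The main step shows that agreement with a predictor is passed from one input to another, which prevents a large set of inputs from being labelled freely (Proposition \ref{prop:gap}).

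\item Section \ref{sec:rad} states the separation in terms of Rademacher complexity (Corollary \ref{cor:rad}). It also shows that small average sensitivity can be polynomially cheaper to achieve than small maximal sensitivity.
\end{itemize}

\subsection{Closest related work}

Hanneke, Kontorovich and Sadigurschi \cite{HKS} extended the scheme of \cite{MY} to real-valued classes. Up to logarithmic factors, its size is the product of the primal and dual fat-shattering dimensions at a scale proportional to $\epsilon$. The dual dimension can be exponential in the primal one. Aiyer et al.\ \cite{Aiyer} showed that finiteness of $\fat_\gamma$ gives a scheme of bounded size for every accuracy above $2\gamma$. Combining \cite{Cai} with the reductions of \cite{AHR} gives size nearly quadratic in the pseudo-dimension, which may be infinite for a learnable class. All of these are upper bounds. We know of no earlier superlinear lower bound in $\fat_{c\epsilon}$ that holds for every $c$.

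Attias et al.\ \cite{AHKS} posed the corresponding question when only the \emph{average} squared loss must be preserved. Zhang, Yang and Wang \cite{ZYW} answered it with a scheme whose size is linear in the fat-shattering dimension, up to logarithmic factors. Our result shows that their theorem has no analogue for uniform accuracy.

Strong lower bounds are known for restricted binary schemes. Stable schemes can require quadratic size \cite{Stable}, and proper schemes exponential size \cite{HS}. Those results rely on the restriction, whereas we allow all schemes. Bounded compression can fail altogether for partial, multiclass and list-valued concepts \cite{AHHM,Pabbaraju,HMW}. The partial case is nearest to ours, since an undefined label can be read as the value $1/2$. That reading controls the dimension only at scales above $1/4$. The difficulty addressed here is to fill in the undefined labels so gradually that the dimension stays small at an arbitrarily fine scale.

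On the technical side, we use the tournaments of Erd\H{o}s \cite{Erdos}. Letting each vertex see all coordinates except those that concern it is a device familiar from hat-guessing and number-on-the-forehead problems. Measuring a family of sets by testing it against a sparse random set is borrowed from work on robust sunflowers \cite{ALWZ}, although we use no theorem from there.

\section{Generalisation without short approximations}

\subsection{Notations and preliminaries}

Let $\Hil$ be a class of functions from a set $\X$ to $[0,1]$, and write $[n]=\{1,\dots,n\}$. For a finite sample $S$ of inputs, a predictor $f\in\Hil$ and an approximation $g\colon\X\to\R$, put
\[
\sens^1_S(f,g)\coloneqq\frac1{|S|}\sum_{x\in S}|f(x)-g(x)|,
\qquad
\sens^\infty_S(f,g)\coloneqq\max_{x\in S}|f(x)-g(x)|.
\]
These are the two extremes of the family of empirical sensitivities in \cite{TK}.

\begin{defn}[Uniform approximate compression]\label{def:comp}
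The class $\Hil$ is \emph{$(k,b,\epsilon)$-compressible} if there is a map $\rho$, taking a sequence of at most $k$ labelled examples and a string in $\{0,1\}^b$ to a function $\X\to\R$, with the following property. For every $f\in\Hil$ and every finite nonempty $S\subseteq\X$, there are $x_1,\dots,x_j\in S$ with $0\le j\le k$, and $\omega\in\{0,1\}^b$, such that
\[
g=\rho\big((x_1,f(x_1)),\dots,(x_j,f(x_j));\,\omega\big)
\quad\text{satisfies}\quad
\sens_S^\infty(f,g)\le\epsilon .
\]
The size of the scheme is $k+b$.
\end{defn}

The examples may be ordered and repeated, and their choice may depend on all of $f$. The function $g$ need not belong to $\Hil$. These freedoms only strengthen a lower bound.

\begin{defn}[Fat-shattering dimension]
Inputs $x_1,\dots,x_n$ are \emph{$\gamma$-shattered} if there are $t_1,\dots,t_n\in\R$ such that, for every $\sigma\in\{\pm1\}^n$, some $f\in\Hil$ has $\sigma_i(f(x_i)-t_i)\ge\gamma$ for all $i$. The supremum of such $n$ is $\fat_\gamma(\Hil)$.
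\end{defn}

\subsection{The separation}

\begin{thm}\label{main}
Let $r\ge2$ be an integer, let $\alpha=10^{-r}$, and let $k$ be an integer with $k^\alpha\ge2^{18}r$. There is a countable class $\Hil$ of functions with values in $\{0,\frac1r,\dots,1\}$ such that both of the following hold.
\begin{enumerate}
\item[(a)] $\fat_\gamma(\Hil)\le k^{1-\alpha}$ for every $\gamma>\frac1{2r}$.
\item[(b)] $\Hil$ is not $(k,b,\epsilon)$-compressible for any finite $b$ and any $\epsilon<\frac12$.
\end{enumerate}
For each $b$, statement (b) already holds for a finite subclass restricted to a finite domain.
\end{thm}

The range of $\epsilon$ is the largest possible, since the constant function $1/2$ achieves accuracy $1/2$ with no examples.

\begin{cor}\label{cor:conj}
For every $\gamma>0$ there is an $\alpha>0$ with the following property. For all sufficiently large $d$, some class with $\fat_\gamma(\Hil)\le d$ requires more than $d^{1+\alpha}$ examples for compression to any uniform accuracy $\epsilon<1/2$, whatever the number of additional bits.
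\end{cor}

\begin{proof}
Apply Theorem \ref{main} with $r=\max\{2,\lceil1/\gamma\rceil\}$ and $k=\lfloor d^{1+\alpha}\rfloor$. Then $k^{1-\alpha}\le d^{1-\alpha^2}\le d$.
\end{proof}

From now until the end of Section \ref{sec:fat}, the numbers $r$, $\alpha$ and $k$ are as in Theorem \ref{main}.

\subsection{The hypothesis class}\label{sec:class}

Fix a tournament on a finite set $V$, with $|V|>2k$, in which every set of $2k$ vertices is beaten by some single vertex outside it. Such tournaments exist \cite{Erdos}: a uniformly random tournament on $N$ vertices fails to have this property with probability at most $\binom N{2k}(1-2^{-2k})^{N-2k}$, which tends to zero.

Let $\J$ be the family of all subsets of $V$ of size $2k$. For each $J\in\J$, choose a vertex $v(J)$ that beats every member of $J$. Two vertices cannot beat each other, so for all $I,J\in\J$,
\begin{equation}\label{tour}
v(J)\notin J,\qquad\text{and}\qquad v(I)\notin J\ \text{ or }\ v(J)\notin I .
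\end{equation}

A predictor is specified by a parameter vector $s=(s_I)_{I\in\J}\in\N^\J$. We say that a vertex $v$ \emph{sees} the coordinate $I$ if $v\notin I$. An input is a pair $x=(J,u)$, where $J\in\J$ and $u$ assigns a number $u_I\in\N$ to every coordinate $I$ seen by $v(J)$. By \eqref{tour}, the coordinate $J$ is one of these. Let $\X$ be the set of all inputs.

An input is thus a guess at part of the parameter vector, and the prediction will measure the quality of the guess.

\begin{defn}[Agreement]\label{def:agree}
For $s\in\N^\J$ and $x=(J,u)\in\X$, let $\Good(s,x)$ be the family of sets $R\subseteq V$ such that
\[
R\cap J=\emptyset,\qquad\text{and}\qquad s_I=u_I\ \text{ for every $I\in\J$ disjoint from }R\cup\{v(J)\}.
\]
Let $\mu$ be the law of a random subset of $V$ that contains each vertex independently with probability $\tau\coloneqq1/(2k+1)$. The \emph{agreement} of $s$ and $x$ is $\pi(s,x)\coloneqq\mu(\Good(s,x))$.
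\end{defn}

In words, $R$ must meet every coordinate on which the guess is wrong, while avoiding $J$. We quantise the agreement using the thresholds
\begin{equation}\label{levels}
\lambda_1\coloneqq\tau^\alpha,\qquad \lambda_{j+1}\coloneqq\lambda_j^{10}\quad(1\le j<r).
\end{equation}
Since $\tau^\alpha\le k^{-\alpha}$, they satisfy $\frac13\ge\lambda_1>\dots>\lambda_r=\tau^{1/10}\ge\tau$. Our class is
\begin{equation}\label{class}
\Hil\coloneqq\{f_s:s\in\N^\J\},\qquad
f_s(x)\coloneqq\frac1r\sum_{j=1}^r\one\{\pi(s,x)>\lambda_j\}.
\end{equation}

\begin{lem}\label{lem:labels}
Let $x=(J,u)$. If $u_I=s_I$ for every $I$ seen by $v(J)$, then $f_s(x)=1$. If $u_J\ne s_J$, then $f_s(x)=0$.
\end{lem}

\begin{proof}
In the first case $\Good(s,x)$ consists of all sets disjoint from $J$, so $\pi(s,x)=(1-\tau)^{2k}>1/e>\lambda_1$. In the second case, if $R\cap J=\emptyset$ then $J$ is disjoint from $R\cup\{v(J)\}$, and the condition in Definition \ref{def:agree} fails at $I=J$. Hence $\Good(s,x)$ is empty and $\pi(s,x)=0$.
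\end{proof}

\subsection{Every scheme needs many examples}\label{sec:lower}

For any $k$ retained inputs, there are $k+1$ coordinates that none of them sees and that can be tested one after another. The compressor could still signal information through its choice of examples. The proof shows that $k$ choices are too few to signal $k+1$ coordinates.

\begin{prop}\label{prop:lower}
Let $b\ge0$ and $\epsilon<1/2$, and let $q$ be an integer with $q>2^b(k+1)|\J|^k$. Then the class $\{f_s:s\in[q]^\J\}$, restricted to the inputs whose entries lie in $[q]$, is not $(k,b,\epsilon)$-compressible.
\end{prop}

\begin{proof}
For $s\in[q]^\J$, $J\in\J$ and $a\in[q]$, let $x_{J,a}(s)$ be the input $(J,u)$ with $u_J=a$ and with $u_I=s_I$ for every other $I$ seen by $v(J)$. Let $S_s=\{x_{J,a}(s):J\in\J,\ a\in[q]\}$. By Lemma \ref{lem:labels},
\begin{equation}\label{labels}
f_s(x_{J,a}(s))=\one\{a=s_J\}.
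\end{equation}

Fix any reconstruction map $\rho$. An \emph{instruction} is a list $(J_1,a_1),\dots,(J_j,a_j)$ with $j\le k$, together with a string $\omega\in\{0,1\}^b$. There are at most $2^b(k+1)(q|\J|)^k$ instructions. Given an instruction and a vector $s$, let $g_s$ be the output of $\rho$ on the inputs $x_{J_i,a_i}(s)$, their labels \eqref{labels}, and $\omega$. The instruction \emph{serves} $s$ if $\sens^\infty_{S_s}(f_s,g_s)\le\epsilon$. For $\rho$ to satisfy Definition \ref{def:comp}, every $s$ must be served by some instruction.

Fix an instruction. Choose $I_0,\dots,I_k\in\J$ successively so that
\[
I_t\supseteq\{v(J_1),\dots,v(J_j)\}\cup\{v(I_0),\dots,v(I_{t-1})\}.
\]
This is possible because the right-hand side has at most $2k$ elements. The sets $I_t$ are distinct, since $v(I_t)$ lies outside $I_t$ and inside every later set.

Suppose that the instruction serves two different vectors $s,s'$ which agree outside the coordinates $I_0,\dots,I_k$. The input $x_{J_i,a_i}(s)$ and its label depend only on coordinates seen by $v(J_i)$, and this vertex sees no $I_t$. Therefore $g_s=g_{s'}$. Let $t$ be least with $s_{I_t}\ne s'_{I_t}$, and put $a=s_{I_t}$. The vertex $v(I_t)$ sees none of $I_{t+1},\dots,I_k$, so
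\[
x_{I_t,a}(s)=x_{I_t,a}(s').
\]
By \eqref{labels}, this input has label $1$ under $f_s$ and label $0$ under $f_{s'}$. No number is within $\epsilon<1/2$ of both, a contradiction.

Each instruction therefore serves at most $q^{|\J|-k-1}$ vectors. All instructions together serve at most $2^b(k+1)|\J|^kq^{|\J|-1}<q^{|\J|}$ vectors, so some $s$ is not served.
\end{proof}

\section{Fat-shattering dimension of the class}\label{sec:fat}

Proposition \ref{prop:lower} used only the values $0$ and $1$. We now show that the intermediate values in \eqref{class} keep the dimension well below $k$. Throughout this section, $R$ inside a probability or an expectation has law $\mu$.

\subsection{Passing agreement between inputs}

Two good guesses at the same parameter vector must resemble each other. Conversely, a guess that resembles a good one is itself fairly good. To make this precise, let $x=(J,u)$ and $x'=(J',u')$ be inputs, and put $v=v(J)$ and $v'=v(J')$. Define $\Comp(x',x)$ to be the family of sets $R\subseteq V$ such that
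\[
(R\cup\{v'\})\cap J=\emptyset,\qquad\text{and}\qquad u'_I=u_I\ \text{ for every $I\in\J$ disjoint from }R\cup\{v,v'\}.
\]
This family does not depend on any parameter vector.

\begin{lem}\label{lem:relay}
For every $s\in\N^\J$ and $R\subseteq V$, the following hold.
\begin{enumerate}
\item[(i)] If $v'\notin J$, then $\Good(s,x')\cap\Good(s,x)\subseteq\Comp(x',x)$.
\item[(ii)] If $R\in\Good(s,x')\cap\Comp(x',x)$, then $R\cup\{v'\}\in\Good(s,x)$.
\item[(iii)] $R\cup\{v\}\in\Good(s,x)$ if and only if $R\in\Good(s,x)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $R$ lie in both families. Then $R\cup\{v'\}$ avoids $J$. If $I$ is disjoint from $R\cup\{v,v'\}$, then $u'_I=s_I=u_I$.

(ii) The set $R\cup\{v'\}$ avoids $J$ by the definition of $\Comp(x',x)$. If $I$ is disjoint from $R\cup\{v',v\}$, then $s_I=u'_I$ because $R\in\Good(s,x')$, and $u'_I=u_I$ because $R\in\Comp(x',x)$.

(iii) This follows from Definition \ref{def:agree}, since $v\notin J$.
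\end{proof}

Part (ii) requires the extra vertex $v'$. The next lemma says that only a few vertices can make a rare event much more likely by being added.

\begin{lem}\label{lem:pivotal}
Let $\Good$ be a family of subsets of $V$ with $\mu(\Good)\le\beta$, and let $\eta>0$ satisfy $2\beta/\eta+\tau\le\eta$. Then at most $2\beta/(\tau\eta)$ vertices $v$ satisfy $\Prob(R\cup\{v\}\in\Good)\ge\eta$.
\end{lem}

\begin{proof}
Otherwise, choose $t=\lfloor2\beta/(\tau\eta)\rfloor+1$ such vertices, and note that $t\tau\le\eta$. For each of them, the event $\{v\in R\text{ and }R\in\Good\}$ has probability $\tau\,\Prob(R\cup\{v\}\in\Good)\ge\tau\eta$. Any two of these events occur together with probability at most $\tau^2$. By Bonferroni's inequality,
\[
\beta\ge\mu(\Good)\ge t\tau\eta-\frac{t^2\tau^2}2\ge\frac{t\tau\eta}2>\beta,
\]
a contradiction.
\end{proof}

\subsection{Shattering across two consecutive thresholds}

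\begin{prop}\label{prop:gap}
Let $0<\lambda\le1/3$ satisfy $\lambda^{10}\ge\tau$. Let $x_1,\dots,x_n\in\X$. Suppose that for every $\sigma\in\{\pm1\}^n$ there is a vector $s^\sigma$ with
\[
\pi(s^\sigma,x_i)\ge\lambda\ \text{ if }\sigma_i=1,\qquad
\pi(s^\sigma,x_i)\le\lambda^{10}\ \text{ if }\sigma_i=-1 .
\]
Then $n\le2^{16}\lambda^2/\tau$.
\end{prop}

Since $1/\tau=2k+1$, the factor $\lambda^2$ is the saving that produces the separation. The proof shows that, on average, a positive input resembles the other positive inputs more than the negative ones. Resemblance between inputs does not depend on $\sigma$, so for large $n$ this is impossible for random signs.

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Put $\beta=\lambda^{10}$ and $\eta=\lambda^2/8$. As $\tau\le\lambda^{10}$ and $\lambda\le1/3$, we have
\[
2\beta/\eta+\tau\le17\lambda^8\le\eta,\qquad \beta\le\eta .
\]
In particular, Lemma \ref{lem:pivotal} applies with these values.

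Let $J_i$ be the first component of $x_i$, and write $v_i=v(J_i)$, $\Comp_{li}=\Comp(x_l,x_i)$, $\Good_i^\sigma=\Good(s^\sigma,x_i)$ and $P_\sigma=\{i:\sigma_i=1\}$. Define
\[
Q^+_\sigma\coloneqq\sum_{l\in P_\sigma}\sum_{i\in P_\sigma}\mu(\Good^\sigma_l\cap\Comp_{li}),
\qquad
Q^-_\sigma\coloneqq\sum_{l\in P_\sigma}\sum_{i\notin P_\sigma}\mu(\Good^\sigma_l\cap\Comp_{li}),
\]
and let $\sigma$ be uniformly distributed.

\emph{The difference is small.} For every $\sigma$,
\[
Q^+_\sigma-Q^-_\sigma
=\sum_{l\in P_\sigma}\E_R\Big[\one\{R\in\Good^\sigma_l\}\sum_{i=1}^n\sigma_i\one\{R\in\Comp_{li}\}\Big]
\le\sum_{l=1}^n\E_R\Big|\sum_{i=1}^n\sigma_i\one\{R\in\Comp_{li}\}\Big| .
\]
The families $\Comp_{li}$ do not depend on $\sigma$. For fixed $l$ and $R$, the inner sum therefore has second moment at most $n$. Hence
\begin{equation}\label{diff}
\E_\sigma[Q^+_\sigma-Q^-_\sigma]\le n^{3/2}.
\end{equation}

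\emph{The positive part is large.} By \eqref{tour}, every pair $l,i$ has $v_l\notin J_i$ or $v_i\notin J_l$. Using Lemma \ref{lem:relay}(i), then the symmetry of $\mu(\Good^\sigma_l\cap\Good^\sigma_i)$ in $l$ and $i$, and then Jensen's inequality, we get
\begin{align*}
Q^+_\sigma
&\ge\sum_{l,i\in P_\sigma}\one\{v_l\notin J_i\}\,\mu(\Good^\sigma_l\cap\Good^\sigma_i)
\ge\frac12\sum_{l,i\in P_\sigma}\mu(\Good^\sigma_l\cap\Good^\sigma_i)\\
&=\frac12\E_R\Big[\Big(\sum_{l\in P_\sigma}\one\{R\in\Good^\sigma_l\}\Big)^2\Big]
\ge\frac12\lambda^2|P_\sigma|^2 .
\end{align*}
Since $\E_\sigma|P_\sigma|^2\ge n^2/4$, it follows that
\begin{equation}\label{plus}
\E_\sigma Q^+_\sigma\ge\eta n^2 .
\end{equation}

\emph{The negative part is small.} By Lemma \ref{lem:relay}(ii),
\begin{equation}\label{minus}
Q^-_\sigma\le\sum_{i\notin P_\sigma}\sum_{l=1}^n\Prob(R\cup\{v_l\}\in\Good^\sigma_i),
\end{equation}
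and $\mu(\Good^\sigma_i)\le\beta$ for each $i\notin P_\sigma$.

Suppose first that all the vertices $v_i$ coincide. By Lemma \ref{lem:relay}(iii), each probability in \eqref{minus} is at most $\beta\le\eta$. The expected number of indices outside $P_\sigma$ is $n/2$, so $\E_\sigma Q^-_\sigma\le\eta n^2/2$. Together with \eqref{diff} and \eqref{plus}, this gives $n\le4/\eta^2$.

In the general case, every subfamily of $x_1,\dots,x_n$ also satisfies the hypothesis of the proposition. By the previous paragraph, each vertex therefore occurs at most $4/\eta^2$ times among $v_1,\dots,v_n$. Fix $i\notin P_\sigma$. By Lemma \ref{lem:pivotal}, the probability in \eqref{minus} is below $\eta$ for all but at most
\[
\frac4{\eta^2}\cdot\frac{2\beta}{\tau\eta}=\frac{8\beta}{\tau\eta^3}
\]
indices $l$. Bounding the exceptional terms by one gives
\[
\E_\sigma Q^-_\sigma\le\frac n2\Big(\eta n+\frac{8\beta}{\tau\eta^3}\Big).
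\]
Combining this with \eqref{diff} and \eqref{plus}, and dividing by $n$, we obtain
\[
\frac{\eta n}2\le\sqrt n+\frac{4\beta}{\tau\eta^3}.
\]
One of the two terms on the right is at least $\eta n/4$. Consequently
\[
n\le\max\Big\{\frac{16}{\eta^2},\frac{16\beta}{\tau\eta^4}\Big\}
=\max\Big\{\frac{2^{10}}{\lambda^4},\frac{2^{16}\lambda^2}{\tau}\Big\}.
\]
The second entry is the larger, because $\tau\le\lambda^6$. This completes the proof.
\end{proof}

\subsection{Completing the separation}

\begin{proof}[Proof of Theorem \ref{main}]
Take the class \eqref{class}. Part (b) and the final assertion follow from Proposition \ref{prop:lower}, since compressibility passes to subclasses and to restrictions of the domain.

For (a), let $x_1,\dots,x_n$ be $\gamma$-shattered with witnesses $t_1,\dots,t_n$, where $2\gamma r>1$. Put $m_i=\lfloor r(t_i-\gamma)\rfloor+1$. The numbers $rf_s(x_i)$ are integers, and $r(t_i+\gamma)>r(t_i-\gamma)+1\ge m_i$. Hence
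\[
f_s(x_i)\ge t_i+\gamma\ \Longrightarrow\ rf_s(x_i)\ge m_i+1,
\qquad
f_s(x_i)\le t_i-\gamma\ \Longrightarrow\ rf_s(x_i)\le m_i-1 .
\]
Both cases occur, so $j_i\coloneqq r-m_i$ lies in $[r-1]$. By \eqref{levels} and \eqref{class}, the first case gives $\pi(s,x_i)>\lambda_{j_i}$, and the second gives $\pi(s,x_i)\le\lambda_{j_i+1}=\lambda_{j_i}^{10}$.

For each $j\in[r-1]$, the inputs with $j_i=j$ therefore satisfy the hypothesis of Proposition \ref{prop:gap} with $\lambda=\lambda_j$. Summing over $j$,
\[
n\le2^{16}r\,\frac{\lambda_1^2}{\tau}=2^{16}r(2k+1)^{1-2\alpha}\le2^{18}r\,k^{1-2\alpha}\le k^{1-\alpha},
\]
as required.
\end{proof}

\section{Discussion and potential extensions}

\subsection{Rademacher complexity and linear predictors}\label{sec:rad}

For a sample $S=(x_1,\dots,x_m)$, write $\Rad_S(\Hil)=\E_\sigma\sup_{f\in\Hil}\frac1m\sum_i\sigma_if(x_i)$. We use the following theorem of Mendelson and Vershynin \cite{MV}. There are absolute constants $c_0,C_0>0$ such that, for every class $\Hil$ of functions bounded by one, every probability measure $\nu$ and every $t\in(0,1)$, the class contains a $t$-net in $L_2(\nu)$ of cardinality at most $(2/t)^{C_0\fat_{c_0t}(\Hil)}$.

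\begin{cor}\label{cor:rad}
For every $\theta\in(0,1)$ there is an $\alpha>0$ such that, for all sufficiently large $n$, some class $\Hil\subseteq[0,1]^\X$ satisfies all of the following.
\begin{enumerate}
\item[(i)] $\Rad_S(\Hil\cup-\Hil)\le\theta$ for every sample $S$ of size at least $n$.
\item[(ii)] For every $f\in\Hil$ and finite nonempty $S\subseteq\X$, there is a set $T\subseteq S$ of at most $n$ inputs such that every $g\in\Hil$ agreeing with $f$ on $T$ has $\sens^1_S(f,g)\le2\theta$.
\item[(iii)] $\Hil$ is not $(\lfloor n^{1+\alpha}\rfloor,b,\epsilon)$-compressible for any finite $b$ and any $\epsilon<1/2$.
\end{enumerate}
\end{cor}

\begin{proof}
Put $t=\theta/2$, choose $r\ge2$ with $1/(2r)<c_0t$, and apply Theorem \ref{main} with $k=\lfloor n^{1+\alpha}\rfloor$. This gives (iii), together with $\fat_{c_0t}(\Hil)\le n^{1-\alpha^2}$. Take a $t$-net of $\Hil$ for the empirical measure on $S$, and add its negatives. Massart's lemma then gives
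\[
\Rad_S(\Hil\cup-\Hil)\le t+\sqrt{\frac{2\ln2+2C_0n^{1-\alpha^2}\ln(2/t)}{n}},
\]
which is at most $\theta$ for large $n$. This proves (i).

For (ii), let $T$ consist of $n$ independent uniform draws from $S$. Symmetrisation, the contraction lemma and (i) give
\[
\E_T\sup_{g\in\Hil}\big(\sens^1_S(f,g)-\sens^1_T(f,g)\big)\le2\E_T\Rad_T(\Hil)\le2\theta .
\]
Some $T$ attains this bound, and $\sens^1_T(f,g)=0$ whenever $g$ agrees with $f$ on $T$.
\end{proof}

The choice of norm in the definition of sensitivity thus affects the order of the description length. For these classes, $n$ examples make the average sensitivity small, while $n^{1+\alpha}$ examples cannot guarantee any maximal sensitivity below $1/2$.

The same gap occurs for linear predictors. Fix $b$, and let $\Hil'$ be the finite class of Proposition \ref{prop:lower}. Give its linear span the norm whose unit ball is the convex hull of $\Hil'\cup-\Hil'$. Each input acts on this space by evaluation, as a linear functional of dual norm at most one. The unit ball satisfies the Rademacher bound in (i), because taking convex hulls does not change Rademacher complexity. It satisfies (iii) for this $b$, because it contains $\Hil'$. In Euclidean space, the Perceptron retains a number of examples comparable to the number needed for generalisation. No scheme achieves this for all norms.

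\subsection{Shrinking scales and remaining questions}

Theorem \ref{main} is non-asymptotic, so the scale may shrink as the class grows. For large $k$, take $r=\lfloor\frac12\log_{10}\ln k\rfloor$. Then $k^\alpha\ge e^{\sqrt{\ln k}}\ge2^{18}r$. The resulting class needs more than $k$ examples, while its dimension at a scale of order $1/\log\log k$ is at most $ke^{-\sqrt{\ln k}}$. This ratio still exceeds every power of $\log k$.

Two questions are left open. First, our exponent $\alpha$ is exponentially small in $1/\gamma$, and we have not tried to optimise it. We do not know whether size polynomial in $\fat_{c\epsilon}$ is always achievable for a sufficiently small constant $c$. Second, Proposition \ref{prop:gap} needs a gap between the thresholds $\lambda$ and $\lambda^{10}$. It gives no bound for the binary class obtained from a single threshold, so the conjecture of Floyd and Warmuth for VC classes remains undecided. Our result does show that a proof of that conjecture cannot extend to real-valued classes with only a constant loss of scale, as the proof of \cite{MY} did.

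\section{Conclusions}

We asked whether predictors that generalise from a given number of examples always have uniformly accurate descriptions of comparable size. For real-valued predictors they do not. At every fixed scale there are classes whose compression size exceeds their fat-shattering dimension by a polynomial factor, for all reconstruction rules and any fixed amount of side information. Generalisation bounds that proceed through the size of a uniformly accurate compression scheme can therefore lose a polynomial factor against bounds based on Rademacher complexity.

\end{document}
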